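# When Does Feature-Driven Graph Sampling Beat Uniform Sampling? A Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) can be trained on a sampled subgraph and deployed on the full network. When the edges are unavailable, a recent proposal keeps the nodes with the smallest feature norms, aiming to retain more Laplacian trace and rank than uniform sampling. We ask when this rule is *safe*, meaning no worse than uniform sampling on every graph. For $d$ stationary features generated by the filter $(1+\lambda)^{-s}$ of a rescaled Laplacian, we prove that it is asymptotically safe if and only if $sd\le\varphi=(1+\sqrt5)/2$. Under the usual smoothness prior, three features are therefore safe and four are not. Past the threshold, a sample of a fraction $\gamma$ of the nodes retains, in the worst case, a fraction $\Theta(\gamma^{2\alpha(\alpha+1)/(2\alpha+1)})$ of the trace, where $\alpha=sd$. We characterize all safe low-pass filters, and show that randomizing the scores restores safety for any number of features. For the unscaled Laplacian, the rule is within a constant factor of uniform sampling on every finite graph, in both trace and rank, exactly when $sd\le\varphi$ and $s\le1/2$. The same argument gives the sharp exponent in the Baum–Eagon inequality.

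## I. Introduction

Graph neural networks (GNNs) are expensive to train on large networks. Their transferability [1] suggests training on a small induced subgraph and reusing the weights on the full graph. The choice of subgraph matters, because the rank of its Laplacian limits the dimension of the set of signals that a graph convolution can produce.

Wang, Ma, Mateos, and Ruiz [2] make this choice without looking at the edges. They use the Laplacian trace as a surrogate for rank and model the features as stationary graph signals. Under a low-pass filter, nodes of high degree have low variance, so their algorithm keeps the nodes with the smallest feature norms. Their analysis takes the number $d$ of features to be large, so that the norms reveal the degree ordering.

However, an edge survives only if *both* endpoints are kept, and nodes of high degree need not be adjacent to one another. A user who cannot see the graph cannot check whether they are. It is then natural to ask: **for which filters and feature dimensions is the rule at least as good as uniform sampling, whatever the graph?** The answer is an *upper* bound on $d$. Noise in the scores protects the sampler, and we determine exactly how much is needed.

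**Related work and the remaining gap.** The comparison with uniform sampling in [2] concerns the stochastic block model (SBM). Example 10 shows that it needs a further hypothesis even there. Degree-biased node sampling is common in practice [3], [4]. Diagonals of graph filters also serve as sampling weights for signal reconstruction [5], where induced edges play no role.

The closest mathematical results concern the inequality

$$\frac1m\sum_{ij\in E}(d_id_j)^\alpha\ \ge\ \Big(\frac1n\sum_{i\in V} d_i^\alpha\Big)^2 \tag{1}$$

for a graph with $n$ nodes, $m$ edges, and degrees $d_i$. The case $\alpha=1$ is a classical inequality from population genetics [6], [7], extended to polynomials by Baum and Eagon [8]. Work on variable Zagreb indices [9], [10] gives $\frac1m\sum(d_id_j)^{\alpha/2}\ge\frac1n\sum d_i^\alpha$ for $0\le\alpha\le\sqrt2$. This implies (1) by Cauchy–Schwarz, but it fails for larger $\alpha$. We show that (1) holds exactly up to $\alpha=\varphi$. We also treat weights that are not powers, rank as well as trace, and the dependent selections made by the actual algorithm. Our extremal graphs combine an unbalanced bipartite part with a regular part, following the pattern of the counterexamples in [11], [12].

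**Approach, results, and organization.** We relate $d$ to how fast a node's chance of being kept can grow with its degree (Section II). Section III proves two deterministic inequalities for retention probabilities of limited growth. From them we obtain:

1. the golden-ratio threshold, the worst-case exponent beyond it, and a randomized rule that is safe for every $d$ (Theorem 7);
2. a necessary and sufficient condition for safety under a general low-pass filter (Theorem 8);
3. a nonasymptotic classification, for trace and rank, that includes sparse graphs with strongly correlated features (Theorem 12).

Section VI discusses high-pass filters and the Baum–Eagon inequality. Our guarantees concern expected trace and rank, and we make no claim about test accuracy.

## II. Preliminary Background

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m\ge1$ edges, and degrees $d_i$. Its Laplacian $\mathbf L_c=\mathbf D-\mathbf A$ has spectrum in $[0,n]$, trace $2m$, and rank equal to $n$ minus the number of components. Sums over $ij\in E$ count each edge once. Sums over $(i,j)$ count both orientations.

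### A. Stationary Features and Low-Pass Filters

As in [2], the features are

$$\mathbf X=h(\mathbf S)\mathbf X_0\in\mathbb R^{n\times d},$$

where $\mathbf X_0$ has independent standard Gaussian entries. The columns of $\mathbf X$ are independent with covariance $\boldsymbol\Sigma=h^2(\mathbf S)$. We write $X_i$ for its $i$th row.

We consider two shift operators. The *rescaled* model has $\mathbf S=\tau\mathbf L_c/n$ for a fixed $\tau>0$. This is the model of [2] with filter $h(\tau\,\cdot)$. The *unscaled* model has $\mathbf S=\mathbf L_c$, which is more natural for sparse graphs.

A *low-pass filter* is a strictly decreasing $C^1$ function $h:[0,\infty)\to(0,\infty)$. For $s>0$, let $\mathcal H_s$ be the class of low-pass filters for which $(1+\lambda)^sh(\lambda)$ is nondecreasing. Its steepest member is the graph Matérn filter [13]

$$h_s(\lambda)=(1+\lambda)^{-s}.$$

The case $s=1/2$ is the usual smoothness prior, with precision matrix $\mathbf I+\mathbf S$.

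We use two facts about a centered Gaussian vector $Y$ and closed convex sets $C,C'$ symmetric about the origin. Anderson's inequality [14] states that $\mathbb P(Y+\mu\in C)\le\mathbb P(Y\in C)$ for every $\mu$. The Gaussian correlation inequality [15] states that $\mathbb P(Y\in C\cap C')\ge\mathbb P(Y\in C)\mathbb P(Y\in C')$.

### B. Sampling Algorithm

> **Algorithm 1: Norm-based node sampling**
>
> **Input:** features $\mathbf X$, budget $k$, randomization level $\nu\ge0$.
> 1. Draw independent $U_1,\dots,U_n$, uniform on $[0,1]$.
> 2. Compute the scores $Z_i=U_i^{\nu}\|X_i\|^2$.
> 3. Return the set $\tilde V$ of the $k$ nodes with the smallest scores.

For $\nu=0$ this is the algorithm of [2]. The random multiplier is borrowed from sequential Poisson and priority sampling [16], [17]. We assume $\nu d\ne2$ to avoid a logarithmic factor, and set

$$\Psi(z)=\mathbb P(U^\nu\chi_d^2\le z),\qquad a=\min\{d/2,\,1/\nu\}.$$

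The function $\Psi$ is continuous and strictly increasing on $[0,\infty)$, and $\mathbb P(Z_i\le t)=\Psi(t/\Sigma_{ii})$.

**Lemma 1 (Score distribution).** *The ratio $\Psi(z)/z^a$ is nonincreasing, and it tends to some $\kappa\in(0,\infty)$ as $z\downarrow0$.*

*Proof.* The distribution functions of $\chi_d^2$ and, for $\nu>0$, of $U^\nu$ are

$$c_d\,z^{d/2}\int_0^1u^{d/2-1}e^{-zu/2}\,du\qquad\text{and}\qquad\min\{1,z^{1/\nu}\}.$$

They have the stated properties with exponents $d/2$ and $1/\nu$. Let $F$ be the one with exponent $a$, and let $Y$ be the other factor. Then $\Psi(z)=\mathbb EF(z/Y)$ and $\mathbb EY^{-a}<\infty$. The claim follows by monotone convergence. ∎

A node of variance $h^2(x)$ has score at most $t$ with probability

$$p_t(x)=\Psi\big(t/h^2(x)\big).$$

By Lemma 1, for $x>y>0$,

$$1<\frac{p_t(x)}{p_t(y)}\le\Big(\frac{h(y)}{h(x)}\Big)^{2a}, \tag{2}$$

and the upper bound is attained in the limit $t\downarrow0$. If $h\in\mathcal H_s$, this bound is at most $(x/y)^\alpha$, where

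$$\alpha=2sa=\min\{sd,\ 2s/\nu\}. \tag{3}$$

### C. Problem Statement

Let $\tilde{\mathbf L}$ and $\mathbf L_{\rm u}$ be the combinatorial Laplacians induced by $\tilde V$ and by a uniformly random set of $k$ nodes. With $k=\lfloor\gamma n\rfloor$, uniform sampling retains an expected fraction $\gamma^2+O(1/n)$ of the trace on every graph. In the rescaled model, define the worst-case fraction

$$R_h(\gamma)=\inf_{\tau>0}\ \liminf_{n\to\infty}\ \min_{G:\,|V|=n}\ \frac{\mathbb E\operatorname{tr}(\tilde{\mathbf L})}{\operatorname{tr}(\mathbf L_c)}.$$

Complete graphs give $R_h(\gamma)\le\gamma^2$. We call the algorithm **safe** for $h$ if $R_h(\gamma)=\gamma^2$ for all $\gamma\in(0,1)$. Our goal is to decide when it is safe, and how much it loses otherwise.

## III. Trace and Rank Retention via Moderate Degree Bias

We first study retention probabilities that depend only on the degree.

**Definition 2 (Moderate bias).** A continuous nondecreasing function $p:[0,\infty)\to(0,1]$ is *$\alpha$-moderate* if $p(x)/x^\alpha$ is nonincreasing on $(0,\infty)$.

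Write $p_i=p(d_i)$ and $\bar p=\frac1n\sum_ip_i$, and put

$$\theta(\alpha)=\max\Big\{2,\ \frac{2\alpha(\alpha+1)}{2\alpha+1}\Big\}.$$

Since $\varphi^2=\varphi+1$, we have $\theta(\alpha)=2$ exactly when $\alpha\le\varphi$.

**Theorem 3 (Trace retention).** *For every graph and every $\alpha$-moderate $p$,*

$$\frac1m\sum_{ij\in E}p_ip_j\ \ge\ \bar p^{\,\theta(\alpha)}.$$

*Proof.* Increasing $\alpha$ weakens the hypothesis, so assume $\alpha\ge\varphi$. Deleting isolated nodes can only increase $\bar p$, so assume there are none. Set $\beta=1/\alpha$ and $b=\beta/(1+\beta)$. The condition $\alpha\ge\varphi$ is equivalent to $1-\beta\ge b$.

Let $(P,P')=(p_i,p_j)$ for a uniformly random oriented edge $(i,j)$. Put $Q=\mathbb E[PP']$ and $M=\mathbb EP^{-\beta}$. Both $p_i$ and $d_ip_i^{-\beta}$ are nondecreasing in $d_i$, so Chebyshev's sum inequality gives

$$\bar p\sum_id_ip_i^{-\beta}\le\sum_id_ip_i^{1-\beta}.$$

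Dividing by $2m$, then using $P\le1$ and Hölder's inequality, we get

$$\bar pM\le\mathbb EP^{1-\beta}\le\mathbb EP^{b}=\mathbb E\big[(PP')^b(P'^{-\beta})^{1-b}\big]\le Q^bM^{1-b}.$$

Symmetry, the arithmetic–geometric mean inequality, and Jensen's inequality give $M\ge\mathbb E(PP')^{-\beta/2}\ge Q^{-\beta/2}$. Hence

$$\bar p\le(Q/M)^b\le Q^{b(1+\beta/2)}=Q^{1/\theta(\alpha)}.\qquad∎$$

In particular, (1) holds for $0\le\alpha\le\varphi$.

Many retained edges do not imply high rank, since they may crowd into a few nodes. The rank of a Laplacian lies between half the number of nonisolated nodes and that number. The next inequality controls this count.

**Theorem 4 (Rank retention).** *Let $p$ be $\varphi$-moderate and let $\sigma_i=\sum_{j\sim i}p_j$. For every graph,*

$$H:=\sum_ip_i\min\{1,\sigma_i\}\ \ge\ \frac1{516}\sum_i\bar p\min\{1,\bar pd_i\}.$$

*Proof.* As before, assume there are no isolated nodes. Then $\sum_{(i,j)}1/d_i=\sum_{(i,j)}1/d_j=n$. By concavity,

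$$H\ge\sum_{(i,j)}\frac{p_i}{d_i}\min\{1,d_ip_j\}. \tag{4}$$

Let $z$ be the least real number with $z\ge\min_id_i$ and $p(z)\ge\bar p/2$. Put $q=p(z)$, so that $\bar p/2\le q\le\bar p$. Nodes with $d_i<z$ have $p_i<\bar p/2$, and therefore

$$\sum_{(i,j):\,d_i\ge z}\frac{p_i}{d_i}\ge\frac{qn}2. \tag{5}$$

Call an oriented edge in (5) *weak* if $d_ip_j<qz/16$. For such an edge, set $x=d_i/z\ge1$ and $y=d_j/z$. Since $p_j<q$, we have $y<1$ and $p_j\ge qy^\varphi$. Thus $xy^\varphi<1/16$, which gives $x^{1/\varphi}y<1/4$. Using $\varphi-1=1/\varphi$,

$$\frac{p_i}{d_i}\le\frac{qx^{\varphi-1}}z<\frac q{4d_j}.$$

Weak edges therefore contribute at most $qn/4$ to (5). Keeping only the other edges of (5) in (4) yields

$$H\ge\frac{qn}{64}\min\{1,qz\}. \tag{6}$$

Now split the sum $\sum_iq\min\{1,qd_i\}=\sum_{(i,j)}q\min\{1/d_i,q\}$ into three parts.

- Terms with $d_i,d_j\ge z$ total at most $H$, by (4).
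- A term with $d_i<z$ is at most $(q/d_i)\min\{1,qz\}$.
- A term with $d_j<z\le d_i$ is at most $(q/d_j)\min\{1,qz\}$.

By (6), the sum is at most $H+2qn\min\{1,qz\}\le129H$. Replacing $q$ by $\bar p\le2q$ costs a factor of at most $4$. ∎

## IV. Safe Sampling Under the Rescaled Laplacian

### A. Reduction to Node Degrees

Write $x_i=\tau d_i/n$ and $\bar p_t=\frac1n\sum_ip_t(x_i)$. The following lemma connects Algorithm 1 to Section III.

**Lemma 5 (Pair inclusion).** *Fix a low-pass filter $h$ and numbers $\tau,\varepsilon>0$ and $\gamma\in(0,1)$. Let $n\to\infty$ with $a$ bounded; $d$ may depend on $n$. Uniformly over graphs, thresholds $t>0$, and pairs $i\ne j$,*

$$\begin{aligned}
\bar p_t\le\gamma-\varepsilon&\ \Longrightarrow\ \mathbb P(i,j\in\tilde V)\ge p_t(x_i)p_t(x_j)-o(1),\\
\bar p_t\ge\gamma+\varepsilon&\ \Longrightarrow\ \mathbb P(i,j\in\tilde V)\le p_t(x_i)p_t(x_j)+o(1).
\end{aligned}$$

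*Proof.* Let $\ell$ be the Lipschitz constant of $h$ on $[0,\tau]$. By the spectral theorem,

$$\|(h(\mathbf S)-h(x_i)\mathbf I)\mathbf e_i\|\le\ell\,\|(\mathbf S-x_i\mathbf I)\mathbf e_i\|=\frac{\ell\tau\sqrt{d_i}}n\le\frac{\ell\tau}{\sqrt n}. \tag{7}$$

If $\xi_i$ is the $i$th row of $\mathbf X_0$, this gives $\mathbb E\|X_i-h(x_i)\xi_i\|^2=O(d/n)$.

Define $Z_i'=U_i^\nu h^2(x_i)\|\xi_i\|^2$. These variables are independent, and $\mathbb P(Z_i'\le t)=p_t(x_i)$. We have $h(x_i)\ge h(\tau)>0$, and the family $\{d/\chi_d^2\}_{d\ge1}$ is tight. Hence $Z_i/Z_i'\to1$ in probability, uniformly. Lemma 1 gives $\mathbb P(t/c<Z_i'\le ct)\le c^{2a}-1$ for every $c>1$. So the events $\{Z_i\le t\}$ and $\{Z_i'\le t\}$ differ with probability $o(1)$.

Consequently, $\mathbb P(Z_i\le t,Z_j\le t)=p_t(x_i)p_t(x_j)+o(1)$, and the fraction of scores at most $t$ is $\bar p_t+o(1)$ in probability. With probability $1-o(1)$, the set $\{l:Z_l\le t\}$ is therefore contained in $\tilde V$ in the first case and contains $\tilde V$ in the second. ∎

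All our upper bounds on $R_h$ come from block models with at most three blocks.

**Lemma 6 (Three-block graphs).** *Let $x,y,z,t>0$ and $\eta\in(0,1]$. Let $\pi$ be the probability vector proportional to $(\eta/x,\ \eta/y,\ 2(1-\eta)/z)$. If $\pi_1p_t(x)+\pi_2p_t(y)+\pi_3p_t(z)\ge\gamma$, then*

$$R_h(\gamma)\le\eta\,p_t(x)p_t(y)+(1-\eta)\,p_t(z)^2.$$

*Proof.* Take an SBM with block proportions $\pi$, omitting the third block if $\eta=1$. Its only nonzero edge probabilities are

$$P_{12}=P_{21}=\frac x{\tau\pi_2}=\frac y{\tau\pi_1},\qquad P_{33}=\frac z{\tau\pi_3}.$$

These are at most $1$ for large $\tau$. By Chernoff's bound, there are realizations in which the $x_i$ converge uniformly to $x,y,z$ on the respective blocks. The fraction of edges joining the first two blocks then tends to $\eta$. Apply Lemma 5 at any $t'>t$, and let $t'\downarrow t$. ∎

Adding a spanning path changes none of these limits, so the examples may be taken to be connected.

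### B. The Golden-Ratio Threshold

**Theorem 7 (Worst-case trace).** *Let $\alpha$ be given by (3).*

*(i) For every $h\in\mathcal H_s$ and $\gamma\in(0,1)$, we have $R_h(\gamma)\ge\gamma^{\theta(\alpha)}$.*

*(ii) There is $C=C(s,d,\nu)$ such that $R_{h_s}(\gamma)\le C\gamma^{\theta(\alpha)}$ for all $\gamma\in(0,1)$.*

*In particular, the rule of [2] is safe for $h_s$ if and only if $sd\le\varphi$. When $sd>\varphi$, the least randomization level that is safe for all of $\mathcal H_s$ is $\nu=2s/\varphi$.*

*Proof.* (i) Given $G$ and $0<\varepsilon<\gamma$, choose $t$ with $\bar p_t=\gamma-\varepsilon$. By (2) and (3), the function $x\mapsto p_t(\tau x/n)$ is $\alpha$-moderate. Lemma 5 and Theorem 3 bound the expected retained fraction below by $(\gamma-\varepsilon)^{\theta(\alpha)}-o(1)$. Let $\varepsilon\downarrow0$.

(ii) Since $R_h(\gamma)\le\gamma^2$, we may assume $\alpha>\varphi$ and $\gamma<\Psi(1)/4$. Set

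$$y=\frac{4\gamma}{\Psi(1)},\qquad z=y^{(\alpha+1)/(2\alpha+1)},\qquad\eta=\frac yz<1.$$

Apply Lemma 6 to the triple $(B,By,Bz)$ with $t=B^{-2s}$. The vector $\pi$ does not depend on $B$, and $\pi_1\ge y/(y+3)\ge y/4$. As $B\to\infty$,

$$p_t(Bu)=\Psi\big((B^{-1}+u)^{2s}\big)\ \downarrow\ \Psi(u^{2s})\le\kappa u^\alpha.$$

In particular $\pi_1p_t(B)\ge y\Psi(1)/4=\gamma$, so the lemma applies. In the limit it gives

$$R_{h_s}(\gamma)\le\kappa\,\frac{y^{1+\alpha}}z+\kappa^2z^{2\alpha}=(\kappa+\kappa^2)\,y^{\theta(\alpha)}.$$

The final assertions follow because $\theta(\alpha)>2$ exactly when $\alpha>\varphi$. ∎

In the extremal graph, the hubs of the first block can absorb the whole budget, while their neighbors are almost never kept. For $s=1/2$ and $\nu=0$, the worst-case fraction is exactly $\gamma^2$ when $d\le3$, and it has order $\gamma^{12/5}$ when $d=4$.

With $\nu=2s/\varphi$, the exponent $a$ is bounded independently of $d$. The proof of (i) therefore gives the guarantee $\gamma^2-o(1)$ even when $d$ grows arbitrarily with $n$. This includes the regime of [2], and requires no knowledge of the filter beyond $s$.

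### C. General Low-Pass Filters

**Theorem 8 (Characterization of safe filters).** *Let $h$ be any low-pass filter and put $w=h^{-2a}$, so that $w=h^{-d}$ when $\nu=0$. Algorithm 1 is safe for $h$ if and only if, for all $0<y<z<x$,*

$$\frac{1-z/x}{1-w(y)/w(z)}+\frac{z/y-1}{w(x)/w(z)-1}\ \ge\ 1. \tag{8}$$

*Proof.* Put $u=p_t(x)/p_t(z)-1$ and $v=1-p_t(y)/p_t(z)$. Condition (8) with $p_t$ in place of $w$ reads

$$\Delta:=u(1-z/x)+v(z/y-1)-uv\ \ge\ 0. \tag{9}$$

By (2), replacing $w$ by $p_t$ can only decrease the two positive denominators in (8), and they converge to their original values as $t\downarrow0$. Thus (8) is equivalent to (9) holding for all $t$.

*Sufficiency.* By Lemma 5, it suffices to prove $\sum_{ij\in E}p_t(x_i)p_t(x_j)\ge m\bar p_t^2$. We may delete isolated nodes. Choose $z>0$ with $p_t(z)=\bar p_t$, and put $u_i=p_t(x_i)/\bar p_t-1$. Since $\sum_iu_i=0$ and $x_i$ is proportional to $d_i$, we have $\sum_{ij\in E}(u_i/x_i+u_j/x_j)=0$. Therefore

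$$\sum_{ij\in E}\Big(\frac{p_t(x_i)p_t(x_j)}{\bar p_t^2}-1\Big)=\sum_{ij\in E}\Big[u_iu_j+u_i\Big(1-\frac z{x_i}\Big)+u_j\Big(1-\frac z{x_j}\Big)\Big].$$

Each $u_i(1-z/x_i)$ is nonnegative, so the bracket is nonnegative when $u_iu_j\ge0$. Otherwise $z$ lies strictly between $x_i$ and $x_j$, and the bracket is nonnegative by (9).

*Necessity.* Suppose $\Delta<0$ for some $t$ and $y<z<x$. In Lemma 6, take $\eta$ small and

$$\gamma=\pi_1p_t(x)+\pi_2p_t(y)+\pi_3p_t(z)=p_t(z)\Big[1+\frac{\eta z}2\Big(\frac ux-\frac vy\Big)\Big]+O(\eta^2).$$

The lemma gives $R_h(\gamma)\le p_t(z)^2[1+\eta(u-v-uv)]$. Hence $R_h(\gamma)-\gamma^2\le\eta\,p_t(z)^2\Delta+O(\eta^2)<0$. ∎

**Corollary 9 (Every filter fails with enough features).** *Let $\nu=0$ and $s_h=\sup_{\lambda>0}\lambda|h'(\lambda)|/h(\lambda)$. The algorithm is safe if $ds_h\le\varphi$ and unsafe if $ds_h>2$.*

*Proof.* By (2), $p_t$ is $ds_h$-moderate, so the first claim follows as in Theorem 7(i). For the second, take $x=z(1+\varepsilon)$ and $y=z(1-\varepsilon)$. As $\varepsilon\downarrow0$, the left side of (8) tends to $2h(z)/(dz|h'(z)|)$, which is less than $1$ for some $z$. ∎

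**Example 10 (Complete loss of the trace).** Take $\nu=0$, $\tau=1$, $d=n$, and any low-pass filter. Consider an SBM with blocks of sizes $2n/5$ and $3n/5$, with $P_{12}=1/2$ and no edges inside blocks. By (7) and concentration of the degrees and of $\chi_d^2$, the values $Z_i/d$ converge uniformly, in probability, to $h^2(0.3)$ on the first block and to $h^2(0.2)$ on the second.

At $\gamma=0.3$, with high probability all kept nodes lie in the first block, and $\tilde{\mathbf L}=\mathbf 0$. Uniform sampling keeps about $9\%$ of the edges. This model meets the hypotheses of the trace-preservation corollary in [2, Sec. V], so that corollary does not hold for all the block models it allows.

## V. Trace and Rank Under the Unscaled Laplacian

Now let $\mathbf S=\mathbf L_c$. Neighboring features may be strongly correlated, and the $k$th smallest score need not concentrate. We replace Lemma 5 by bounds on marginal and conditional variances.

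**Lemma 11 (Variance bounds).** *If $h\in\mathcal H_s$ and $s\le1/2$, then on every graph*

$$\Sigma_{ii}\le3^{2s}h^2(d_i),\qquad[\boldsymbol\Sigma^{-1}]_{ii}\le2^{2s}/h^2(d_i).$$

*Proof.* Let $\lambda$ be distributed according to the spectral measure of $\mathbf L_c$ at $\mathbf e_i$. Then $\mathbb E\lambda=d_i$ and $\mathbb E\lambda^2=d_i^2+d_i$. By Cauchy–Schwarz,

$$d_i^2\le\mathbb E\Big[\frac\lambda{1+\lambda}\Big]\,(d_i^2+2d_i).$$

This gives the standard two-moment bound $\mathbb E(1+\lambda)^{-1}\le2/(2+d_i)$, which is also true when $d_i=0$. So $\rho=(1+\lambda)/(1+d_i)$ satisfies $\mathbb E\rho=1$ and $\mathbb E\rho^{-1}\le2$. Since $h\in\mathcal H_s$,

$$\frac{h^2(\lambda)}{h^2(d_i)}\le(1+\rho^{-1})^{2s},\qquad\frac{h^2(d_i)}{h^2(\lambda)}\le(1+\rho)^{2s}.$$

Take expectations and apply Jensen's inequality, using $2s\le1$. ∎

**Theorem 12 (All finite graphs).** *Let $\alpha$ be given by (3).*

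*(i) There is an absolute constant $c>0$ with the following property. If $h\in\mathcal H_s$, $s\le1/2$, and $\alpha\le\varphi$, then for every graph and every $2\le k\le n$,*

$$\mathbb E\operatorname{tr}(\tilde{\mathbf L})\ge c\,\mathbb E\operatorname{tr}(\mathbf L_{\rm u}),\qquad\mathbb E\operatorname{rank}(\tilde{\mathbf L})\ge c\,\mathbb E\operatorname{rank}(\mathbf L_{\rm u}).$$

*(ii) If $h=h_s$ and either $s>1/2$ or $\alpha>\varphi$, then neither inequality holds for all graphs and budgets with any $c>0$.*

*Proof.* Part (ii) is proved in the Appendix. For (i), put $p_i=\Psi(2^{2s}t/h^2(d_i))$, which is a $\varphi$-moderate function of the degree. Choose $t$ so that $\sum_ip_i=(k-1)/2$. With $\gamma=k/n$, we have $\bar p\ge\gamma/4$. Let $A_i=\{Z_i\le t\}$, and let $B$ be the event that at most $k$ of the $A_i$ occur. On $A_i\cap B$, node $i$ is kept.

Given the other rows, $X_i$ is Gaussian with covariance $\mathbf I/[\boldsymbol\Sigma^{-1}]_{ii}$. Anderson's inequality and Lemma 11 give

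$$\mathbb P\big(A_i\mid(X_l,U_l)_{l\ne i}\big)\le p_i. \tag{10}$$

In the other direction, Lemmas 1 and 11 give $\mathbb P(A_i)\ge6^{-\alpha}p_i\ge p_i/36$. Applying the Gaussian correlation inequality conditionally on the independent variables $U_i,U_j$, we obtain $\mathbb P(A_i\cap A_j)\ge p_ip_j/36^2$.

Given $A_i\cap A_j$, the expected number of other events $A_l$ that occur is at most $(k-1)/2$, by (10). By Markov's inequality, at most $k-2$ of them occur with conditional probability at least $1/2$. Hence

$$\mathbb P(A_i\cap A_j\cap B)\ge c_1p_ip_j,\qquad c_1=\frac1{2\cdot36^2}. \tag{11}$$

Theorem 3 now gives $\mathbb E\operatorname{tr}(\tilde{\mathbf L})\ge2mc_1\gamma^2/16$, whereas $\mathbb E\operatorname{tr}(\mathbf L_{\rm u})\le2m\gamma^2$.

For the rank, let $N_i=\sum_{j\sim i}\mathbf 1_{A_i\cap A_j\cap B}$. By (11), $\mathbb EN_i\ge c_1p_i\sigma_i$. By repeated use of (10), $\mathbb EN_i^2\le p_i(\sigma_i+\sigma_i^2)$. Cauchy–Schwarz yields

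$$\mathbb P(N_i>0)\ge\frac{c_1^2p_i\sigma_i}{1+\sigma_i}\ge\frac{c_1^2}2\,p_i\min\{1,\sigma_i\}.$$

If $N_i>0$, then $i$ is a nonisolated node of the sample. So $\mathbb E\operatorname{rank}(\tilde{\mathbf L})\ge c_1^2H/4$, with $H$ as in Theorem 4. Under uniform sampling, $i$ is kept and nonisolated with probability at most $\gamma\min\{1,\gamma d_i\}$. Since $\gamma\le4\bar p$, Theorem 4 gives $\mathbb E\operatorname{rank}(\mathbf L_{\rm u})\le16\cdot516\,H$. ∎

The constant has not been optimized. Trace and rank have the same boundary, which supports the use of one as a proxy for the other in [2].

**Remark 13 (Gains remain unbounded).** Take $h=h_s$ in the range of (i), a star with $N$ leaves, and $k=2$. All $p_i$ are at most $1/2$, so Lemma 1 gives $p_{\rm hub}\asymp N^\alpha p_{\rm leaf}$. Also $p_{\rm hub}+Np_{\rm leaf}=1/2$. By (11), the expected trace and rank exceed those of uniform sampling by a factor of order at least $N^{\min\{\alpha,2-\alpha\}}$. The worst-case guarantee is thus compatible with arbitrarily large improvements.

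## VI. Discussion

### A. High-Pass Filters

For increasing filters, [2] keeps the largest norms. The two rules behave differently in the worst case. Let $1/h$ be low-pass. The proofs of Lemmas 5 and 6 apply with the score order reversed and $p_t(x)=\mathbb P(h^2(x)\chi_d^2\ge t)$.

Take $\eta=1$, $x>y$, and $\gamma=\pi_1p_t(x)+\pi_2p_t(y)$. The retained fraction divided by $\gamma^2$ is at most $p_t(y)/(\pi_1^2p_t(x))$, which tends to $0$ as $t\to\infty$. Keeping the largest norms is therefore unsafe even for $d=1$.

Randomization repairs this rule too. Keeping the largest values of $U_i^{-\nu}\|X_i\|^2$ gives

$$p_t(x)=\mathbb E\min\big\{1,\ (h^2(x)\chi_d^2/t)^{1/\nu}\big\}.$$

If $1/h\in\mathcal H_s$, this function is $(2s/\nu)$-moderate. By Theorem 3, the level $\nu=2s/\varphi$ is again safe.

### B. Connections to Multiplicative Updates

Weighting nodes by degree is one step of the Baum–Eagon update for the adjacency quadratic form. The proof of Theorem 3 determines how far that update can be over-relaxed. The case $\alpha=1$ below is due to [8].

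**Proposition 14 (Sharp Baum–Eagon exponent).** *Fix $r\ge2$ and $\alpha>0$. For a homogeneous polynomial $F$ of degree $r$ with nonnegative coefficients and a probability vector $\pi$ with $F(\pi)>0$, define the probability vector $\pi'$ by $\pi_i'\propto\pi_i(\partial_iF(\pi))^\alpha$. Then $F(\pi')\ge F(\pi)$ for all such $F$ and $\pi$ if and only if*

$$\alpha\le\alpha_r:=\frac12\Big(1+\sqrt{\tfrac{r+3}{r-1}}\Big).$$

*Proof.* Note that $(r-1)\alpha_r(\alpha_r-1)=1$. Suppose $\alpha\le\alpha_r$, and put $\beta=1/\alpha_r$ and $b=1-\beta$. Then $b(\beta+r-1)=\beta$. Let $g_i=\partial_iF(\pi)$, $p_i=g_i^\alpha$, and $\bar p=\sum_i\pi_ip_i$.

Write $F$ using a symmetric coefficient tensor. Draw $(i_1,\dots,i_r)$ with probability proportional to its term in $F(\pi)$, and put $P_j=p_{i_j}$. Each index has law proportional to $\pi_ig_i$. Moreover, $F(\pi')/F(\pi)=Q/\bar p^r$, where $Q=\mathbb E\prod_jP_j$.

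Put $M=\mathbb EP_1^{-\beta}$. Chebyshev's inequality with weights $\pi_i$, restricted to $g_i>0$, followed by Hölder's inequality, gives

$$\bar pM\le\mathbb EP_1^b=\mathbb E\Big[\Big(\prod_jP_j\Big)^b\prod_{j\ge2}(P_j^{-\beta})^{b/\beta}\Big]\le Q^bM^{1-b}.$$

As before, $M\ge Q^{-\beta/r}$. Thus $\bar p\le Q^{b(1+\beta/r)}=Q^{1/r}$.

Now suppose $\alpha>\alpha_r$. For $x>1$, set $y=x^{-\alpha/(1+(r-1)\alpha)}$. Take $\pi\propto(\eta/x,\ (r-1)\eta/y,\ r(1-\eta))$ and

$$F(\xi)=\eta\,\frac{\xi_1}{\pi_1}\Big(\frac{\xi_2}{\pi_2}\Big)^{r-1}+(1-\eta)\Big(\frac{\xi_3}{\pi_3}\Big)^r.$$

Then $F(\pi)=1$ and $\nabla F(\pi)\propto(x,y,1)$. Expanding in $\eta$,

$$\lim_{\eta\downarrow0}\frac{F(\pi')-1}\eta=\frac1y-1-\frac{x^\alpha-1}x+(r-1)\frac{1-y^\alpha}y\le\frac ry-x^{\alpha-1}.$$

This is negative for large $x$, because $\alpha-1>\alpha/(1+(r-1)\alpha)$. ∎

## VII. Conclusions

Additional features improve the degree ranking, but they also make norm-based sampling more aggressive. For Matérn filters of the rescaled Laplacian, the rule matches or exceeds uniform sampling on all large graphs precisely when $sd\le\varphi$. For the unscaled Laplacian, the same threshold, together with $s\le1/2$, decides whether it stays within a constant factor in trace and rank. When $sd>\varphi$, multiplying each score by $U_i^{2s/\varphi}$ removes the restriction on $d$ in both settings, at the cost of one random number per node.

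## Appendix: Proof of Theorem 12(ii)

We first reduce both comparisons to a quantity attached to a single graph. Let $\boldsymbol\Sigma_e$ denote the $2\times2$ principal submatrix of $\boldsymbol\Sigma$ on the endpoints of an edge $e$.

**Lemma 15 (Small budgets).** *For a graph $G_0$ with $n_0$ nodes and $m_0\ge1$ edges, put*

$$J(G_0)=\frac{m_0^{-1}\sum_e(\det\boldsymbol\Sigma_e)^{-a}}{\big(n_0^{-1}\sum_i\Sigma_{ii}^{-a}\big)^2}.$$

*If either inequality in Theorem 12(i) holds with constant $c$ for all graphs and budgets, then $c\le J(G_0)$.*

*Proof.* Fix $t>0$ and put $\gamma=n_0^{-1}\sum_i\Psi(t/\Sigma_{ii})$. Let $G$ consist of a growing number of disjoint copies of $G_0$, and take $k=\lfloor\gamma n\rfloor$. The copies have independent features, so the $k$th smallest score tends to $t$. The expected number of retained edges per copy tends to

$$\sum_{ij\in E(G_0)}\mathbb P(Z_i\le t,Z_j\le t)\ \le\ \kappa^2t^{2a}\sum_e(\det\boldsymbol\Sigma_e)^{-a}.$$

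For this bound, note that given $X_i$, each entry of $X_j$ has variance $\det\boldsymbol\Sigma_e/\Sigma_{ii}$. Then apply Anderson's inequality and $\Psi(z)\le\kappa z^a$. The rank is at most the number of edges, so the same bound applies to it.

Under uniform sampling, the limiting expected number of edges and the limiting expected rank per copy are both $m_0\gamma^2(1+O(\gamma))$. Finally, $\gamma\sim\kappa t^an_0^{-1}\sum_i\Sigma_{ii}^{-a}$ as $t\downarrow0$. Taking ratios proves the claim. ∎

It remains to make $J(G_0)$ arbitrarily small for $h=h_s$. Implied constants below depend only on $s$ and $a$.

*Case 1: $s\le1/2$ and $\alpha>\varphi$.* Conditioning reduces Gaussian variances, so for $e=ij$ we have $(\det\boldsymbol\Sigma_e)^{-1}\le[\boldsymbol\Sigma^{-1}]_{ii}[\boldsymbol\Sigma^{-1}]_{jj}$. For graphs without isolated nodes, Lemma 11 then gives

$$J(G_0)\lesssim\frac{m_0^{-1}\sum_{ij\in E(G_0)}(d_id_j)^\alpha}{\big(n_0^{-1}\sum_id_i^\alpha\big)^2}.$$

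Place half the nodes in disjoint stars with $N$ leaves, and half in disjoint cliques of size $q=\lceil N^{\alpha/(2\alpha+1)}\rceil$. The stars contain a fraction $O(1/q)$ of the edges. The numerator is therefore $O(N^\alpha/q+q^{2\alpha})=O(N^{2\alpha^2/(2\alpha+1)})$. The hubs alone make the denominator at least of order $N^{2\alpha-2}$. Hence

$$J(G_0)\lesssim N^{-2(\alpha^2-\alpha-1)/(2\alpha+1)}\longrightarrow0.$$

The same graphs show that (1) fails for every $\alpha>\varphi$.

*Case 2: $s>1/2$.* Let $r=\lceil2s\rceil$. Place half the nodes in disjoint cliques $K_N$, and half in disjoint copies of the Cartesian product of $r$ cliques $K_q$.

The product is vertex-transitive, with $q^r$ nodes and degree $r(q-1)$. Its zero Laplacian eigenvalue is simple, and the others lie in $[q,rq]$. On these components,

$$\Sigma_{ii}\le q^{-r}+q^{-2s}\le2q^{-2s},\qquad\det\boldsymbol\Sigma_e\ge(1+rq)^{-4s}.$$

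On $K_N$, put $\delta=(1+N)^{-2s}$. The eigenvalues of $\boldsymbol\Sigma_e$ are $\delta$ and $\delta+2(1-\delta)/N$, so $\det\boldsymbol\Sigma_e\gtrsim N^{-1-2s}$.

The products contain a fraction $O(q/N)$ of the edges, and they make the denominator of $J$ at least of order $q^{4sa}$. Consequently,

$$J(G_0)\lesssim\frac qN+\Big(\frac{N^{1+2s}}{q^{4s}}\Big)^a.$$

Since $s>1/2$, we can fix $\zeta$ with $1<\zeta<4s/(1+2s)$ and take $N=\lceil q^\zeta\rceil$. Both terms tend to $0$ as $q\to\infty$. ∎
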